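# SHARP POSTERIOR RANGES UNDER PREDICTIVE QUANTILE CONDITIONS IN THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

Betrò and Guglielmi (1996) computed the range of a posterior probability over priors sharing three quantiles of the marginal distribution of a normal observation. This paper finds the exact asymptotic range when $m$ quantiles are given. The event is a finite union of intervals, and the quantiles come from a base prior whose log-density is continuous and asymptotically quadratic or subquadratic. For a fixed observation, the range is at least $(K+o(1))/\sqrt m$, with $K$ explicit, however the quantiles are chosen, and equiprobable quantiles attain this bound. Whenever the quantiles, divided by $\sqrt m$, have a compactly supported limit distribution, the constant is given by the height of a planar quadrature domain. For a $\mathcal N(0,\tau^2)$ base prior and equiprobable quantiles, the robustness of a credible interval is lost at the sharp threshold $x^2\sim m(1+\tau^2)\log(1+2/\tau^2)$.

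*AMS subject classification.* Primary 62F15; secondary 62F35, 30H20, 31A25.

*Key words.* Bayesian robustness, generalized moment conditions, predictive elicitation, quadrature domains.

## 1. Introduction

Robust Bayesian analysis asks how far an inference can move while the prior stays compatible with what has been elicited (see Berger, 1994). Statements about observable quantities are often easier to obtain than statements about parameters, and much work on elicitation relies on them (Hartmann *et al.*, 2020; for a survey, see Mikkola *et al.*, 2024).

Betrò *et al.* (1994) treated such statements as generalized moment conditions, and Betrò and Guglielmi (1996) gave an algorithm for the resulting posterior bounds. In their first example the marginal quartiles of a normal observation $x$ are prescribed. The probability of a credible interval is then fairly stable for small $x$ and unstable for large $x$. The example raises three questions that a computation for fixed constraints cannot answer. How many predictive quantiles does a given degree of robustness require? Which ones should be elicited? How large can the observation be before they stop protecting the inference?

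We answer these questions for the normal model, with exact constants as the number $m$ of quantiles grows. Take a normal base prior and equiprobable quantiles. They determine the predictive density up to an exponentially small error, yet they leave the probability of the central 95% credible interval a range asymptotic to $0.519/\sqrt m$. No other choice of quantiles improves the constant. In contrast, an integration by parts shows that $m$ equiprobable quantiles of the parameter leave a range $O(1/m)$.

The closest classical results are the Chebyshev–Markov–Stieltjes inequalities and their extension to Chebyshev systems (Karlin and Studden, 1966). For the ordinary moments of a normal law, orthogonal polynomials turn them into bounds of order $m^{-1/2}$ (see also Lindsay and Basak, 2000). Here the moment functions depend on $m$ freely chosen points, and no such formulae are available. Owhadi *et al.* (2015) showed that finitely many conditions can leave posterior bounds vacuous. Ignatiadis and Wager (2022) obtained confidence intervals for posterior quantities from sample information on the marginal. To our knowledge, the rate for predictive quantile classes, its dependence on the quantiles chosen, and the threshold in $x$ have not been determined before.

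Our tools come from complex analysis. The difference of two predictive distribution functions is entire and vanishes at the elicited points. That prescribed zeros force a weighted holomorphic function to be small on a whole region is familiar from partial Bergman kernels (e.g. Ross and Singer, 2017). For the converse we use the estimate of Hörmander (1965), with singular weights in the manner of Berndtsson and Ortega Cerdà (1995). Related bounds for exponential sums with arbitrary frequencies are due to Erdélyi *et al.* (2020), for a Gaussian weight with non-sharp constants, and to Zhang (2026), on an interval. A difficulty specific to our problem is that a prior in the class may have much heavier tails than the base prior. We show that, on the relevant scale, the excess in an extremal prior sits on a bounded number of atoms, and we remove these by Rolle's theorem.

Section 2 sets out the problem and Section 3 states the results. Section 4 contains two lemmas on entire functions. We bound the range from below in Section 5 and from above in Section 6, and treat large observations in Section 7. Section 8 gives two examples, and Section 9 concludes.

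## 2. The problem

Let $X\mid\theta\sim\mathcal N(\theta,1)$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Priors are denoted by $\mu$, so that $\pi$ keeps its numerical meaning. Put

$$M_\mu(x)=\int\Phi(x-\theta)\,\mu(d\theta),\qquad f_\mu=M_\mu'.$$

A base prior $\mu_0$ has density $p$, and its predictive functions are $M_0$ and $f_0$. A *design* is a set of *nodes* $\gamma_1<\dots<\gamma_m$, which may change with $m$. For fixed $0<\epsilon\le1$ we consider

$$\Gamma_m=\{\mu=(1-\epsilon)\mu_0+\epsilon\mu' :\ M_\mu(\gamma_i)=M_0(\gamma_i),\ i=1,\dots,m\},\tag{1}$$

where $\mu'$ is any probability measure. For $\epsilon=1$ this is the full generalized moment class. The *equiprobable* design has $M_0(\gamma_i)=i/(m+1)$.

We study the posterior probability $F(\mu)$ of the event $\{\theta-t\in C\}$, given $X=x$, in two regimes.

**(A)** The observation $x$ is fixed and $t=0$.

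**(B)** $\mu_0=\mathcal N(0,\tau^2)$, the design is equiprobable, $x/\sqrt m\to\xi\in\mathbb R$, and $t=\tau^2x/(1+\tau^2)$ is the base posterior mean.

Of the following conditions, C1 and C2 are assumed throughout.

**C1:** $p$ is continuous and positive, and $\theta^{-2}\log p(\theta)\to-1/(2\tau^2)$ as $|\theta|\to\infty$, where $0<\tau\le\infty$.

**C2:** $C$ is a fixed finite union of nondegenerate intervals with disjoint closures. Their finite endpoints are $s_1,\dots,s_J$, with $J\ge1$.

**C3:** the empirical distribution $\nu_m$ of the points $(\gamma_i-x)/\sqrt m$ converges weakly to a probability measure $\nu$ with compact support.

The case $\tau=\infty$ includes Laplace and Student priors. We set

$$\kappa=\frac1{1+\tau^2},\qquad\sigma^2=1-\kappa .$$

In both regimes the base posterior density $q$ of $s=\theta-t$ does not depend on $m$, and $\log q(s)=-s^2/(2\sigma^2)+o(s^2)$. Write

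$$\lambda=F(\mu_0),\qquad|\partial C|=\sum_{j=1}^Jq(s_j),\qquad\overline F_m=\sup_{\Gamma_m}F,\qquad\underline F_m=\inf_{\Gamma_m}F .$$

It is convenient to use the unnormalized posterior

$$P_\mu(A)=\frac1{f_0(x)}\int_{t+A}\varphi(x-\theta)\,\mu(d\theta),$$

for which

$$F(\mu)-\lambda=\frac{P_\mu(C)-\lambda P_\mu(\mathbb R)}{P_\mu(\mathbb R)}.\tag{2}$$

In (1), $\mu'$ satisfies the same conditions as $\mu$. Passing from $\mu'$ to $\mu$ multiplies both the numerator in (2) and $P_\mu(\mathbb R)-1$ by $\epsilon$. We estimate these two quantities separately, so we take $\epsilon=1$ in the proofs. Replacing $C$ by its complement turns a statement on $\overline F_m-\lambda$ into one on $\lambda-\underline F_m$.

The letters $c$ and $K$ denote positive constants independent of $m$, and $\Delta$ is the Laplacian in the complex plane.

## 3. The range and the domain of a design

Let $\nu$ be a compactly supported probability measure on $\mathbb R\subset\mathbb C$. There is a unique bounded open set $\Omega\subset\mathbb C$ such that

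$$W(\zeta)=\int\log\frac1{|\zeta-a|}\,\nu(da)-\frac{\sigma^2}{2\pi}\int_\Omega\log\frac1{|\zeta-a|}\,d\mathrm{Area}(a)$$

is positive on $\Omega$ and zero elsewhere. This is the basic result on partial balayage, applied to a singular measure (Sakai, 1982; Gustafsson and Sakai, 1994; Gardiner and Sjödin, 2009). The *quadrature domain* $\Omega$ has area $2\pi/\sigma^2$, the function $W$ is lower semicontinuous, and

$$\Delta W=\sigma^2\mathbf 1_\Omega-2\pi\nu .\tag{3}$$

For $\nu=\delta_a$, $\Omega$ is the disc with centre $a$ and radius $\sqrt2/\sigma$. The *height* of $\Omega$ is

$$h=\sup\{|y|:iy\in\Omega\},$$

with $h=0$ if this set is empty.

**THEOREM 1.** *In regime (A), under C1–C3,*

$$\lim_{m\to\infty}\sqrt m\,(\overline F_m-\lambda)=\lim_{m\to\infty}\sqrt m\,(\lambda-\underline F_m)=\frac{\pi\epsilon\,|\partial C|}{h},$$

*the limits being $+\infty$ if $h=0$.*

**THEOREM 2.** *In regime (A), under C1 and C2, every sequence of designs satisfies*

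$$\liminf_{m\to\infty}\sqrt m\,(\overline F_m-\underline F_m)\ \ge\ \sqrt2\,\pi\epsilon\sigma\,|\partial C| .\tag{4}$$

*Moreover, $\sqrt m\,(\overline F_m-\underline F_m)$ converges to the right-hand side if and only if $\nu_m\to\delta_0$ weakly. In particular, the equiprobable design is asymptotically optimal.*

Since (4) holds for all designs, choosing the nodes sequentially or with knowledge of $x$ and $C$ cannot improve it.

**THEOREM 3.** *In regime (B), under C2, let*

$$\varrho=\frac{\tau^2}{\tau^2+2},\qquad\xi_*^2=(1+\tau^2)\log\frac1\varrho .$$

*(i) We have $\sup_{\mu\in\Gamma_m}\|f_\mu-f_0\|_\infty=\varrho^{\,m/2+o(m)}$.*

*(ii) If $|\xi|<\xi_*$, then*

$$\overline F_m-\lambda\ \sim\ \lambda-\underline F_m\ \sim\ \frac{\pi\epsilon\,|\partial C|}{\sqrt{2m/\sigma^2-x^2}} .\tag{5}$$

*(iii) If $|\xi|>\xi_*$ and $C$ is bounded, then $\underline F_m\to0$.*

Note that $\xi_*^2<2/\sigma^2$. Robustness is therefore lost abruptly, before the denominator in (5) vanishes.

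We need one geometric property of $\Omega$:

$$iy\in\Omega\ \text{ for }|y|<h,\qquad iy\notin\overline\Omega\ \text{ for }|y|>h.\tag{6}$$

It follows from the reflection argument of Gustafsson and Sakai (1994). Let $\zeta\in\Omega$, and suppose that every point of $\operatorname{supp}\nu$ is strictly nearer to $\zeta'$ than to $\zeta$. Let $W^*$ be the reflection of $W$ in the bisector of $\zeta$ and $\zeta'$, and let $\Pi$ be the open half-plane containing $\zeta$. By (3), $W-W^*$ is subharmonic in $\Omega\cap\Pi$. It is upper semicontinuous on the closure and nonpositive on the boundary. Hence $W(\zeta')\ge W(\zeta)>0$.

If $iy_1\in\overline\Omega$ and $|y|<|y_1|$, apply this to $\zeta'=iy$ and a point $\zeta\in\Omega$ close to $iy_1$. We get $iy\in\Omega$, which proves (6).

## 4. Two lemmas on entire functions

Let $k_r(\zeta)=r^{-2}k_1(\zeta/r)$, where $k_1$ is a smooth radial probability density supported in the open unit disc. Weak convergence $\nu_m\to\nu$ implies $\nu_m*k_r\to\nu*k_r$ uniformly. We write $z=u+iy$.

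**LEMMA 1.** *For every compact $A\subset\Omega$ there is $c_A>0$ with the following property. Let $G_m$ be entire, with*

$$|G_m(z)|\le\exp(\sigma^2u^2/2+c_Am)\quad\text{on }\sqrt m\,\Omega .$$

*Suppose that $G_m$ has distinct real zeros $z_j$ such that $\nu_m'=m^{-1}\sum_j\delta_{z_j/\sqrt m}\to\nu$ weakly. Then, for large $m$,*

$$|G_m(z)|\le\exp(\sigma^2u^2/2-c_Am)\quad\text{on }\sqrt m\,A .$$

*Proof.* Choose $c_A$ so that $W\ge3c_A$ on a neighbourhood of $A$. We may assume $G_m\not\equiv0$. The function

$$v(\zeta)=\tfrac12\sigma^2(\operatorname{Re}\zeta)^2+c_A-m^{-1}\log|G_m(\sqrt m\,\zeta)|$$

is nonnegative on $\Omega$ and satisfies $\Delta v\le\sigma^2-2\pi\nu'_m$. On $\Omega_r=\{\zeta:\operatorname{dist}(\zeta,\Omega^c)>r\}$, (3) gives

$$\Delta(v*k_r-W*k_r)\le2\pi(\nu-\nu_m')*k_r=o(1).$$

If $\zeta_0\notin\Omega$, then $W-\sigma^2|\zeta-\zeta_0|^2/4$ is superharmonic and vanishes at $\zeta_0$. So the mean of $W\ge0$ over the disc of radius $2r$ about $\zeta_0$ is at most $\sigma^2r^2/2$. It follows that $W*k_r\le Kr^2$ on $\partial\Omega_r$, with $K$ independent of $r$.

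The minimum principle now gives $v*k_r\ge W*k_r-Kr^2-o(1)$ on $\Omega_r$. Also $v\ge v*k_r-\sigma^2r^2/4$, because $\Delta v\le\sigma^2$. For small fixed $r$ and large $m$, we obtain $v\ge2c_A$ on $A$. ∎

The second lemma corrects a perturbation of $\mu_0$ so that it meets the constraints exactly. A *weight* is a sequence of functions $Z=Z_m\ge0$ on $\mathbb C$, continuous away from the nodes, with support covered by $O(m)$ discs of radius $O(\sqrt m)$, such that

$$\Delta Z\le\sigma^2-c_0-2\pi\sum_i\delta_{\gamma_i}\tag{7}$$

for some fixed $c_0>0$ and all large $m$.

For an example, let $V(\zeta)=\log(1/|\zeta|)-(1-|\zeta|^2)/2$ for $|\zeta|\le1$, and $V=0$ elsewhere. Then $V\ge0$ and $\Delta V=2\cdot\mathbf 1_{|\zeta|<1}-2\pi\delta_0$. For bounded radii $r_i$, the function

$$Z(z)=\sum_iV\Big(\frac{z-\gamma_i}{r_i\sqrt m}\Big)\quad\text{is a weight if}\quad\frac1m\sum_i\frac2{r_i^2}\le\sigma^2-c_0 .\tag{8}$$

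**LEMMA 2.** *Let $Z$ be a weight. Fix $0<\tau_1<\tau$, put $\kappa_1=1/(1+\tau_1^2)$ and $\sigma_1^2=1-\kappa_1$, and assume $\sigma_1^2>\sigma^2-c_0/2$. Let $E$ be a compact set which contains the nodes and is covered by $O(m)$ discs of radius $O(\sqrt m)$, and let $d(z)=\operatorname{dist}(z,E)$. For a bounded measurable real function $D$, put*

$$N=\sup_{d(z)\le2}\Big\{e^{\kappa_1u^2/2}\Big|\int D(\theta)\varphi(u-\theta)e^{iy\theta}d\theta\Big|\Big\}\cdot\sup_{1\le d(z)\le2}e^{Z(z)} .$$

*Then there is a smooth real function $D_1$, vanishing at $\pm\infty$, such that*

$$(D_1*\varphi)(\gamma_i)=(D*\varphi)(\gamma_i)\quad(i=1,\dots,m),\qquad|D_1'|\le Km^3N\,p .$$

*Proof.* We use two published results.

(a) If $\Psi$ is subharmonic on $\mathbb C$ and $\Delta\Psi\ge c>0$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\Psi}\le K_c\int|g|^2e^{-\Psi}$ whenever the right side is finite (Hörmander, 1965).

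(b) Put

$$b_z(\theta)=(2\pi)^{-1/2}\exp\{-(\theta-\sigma_1^2z)^2/(2\sigma_1^2)\},\qquad\mathcal Bf(z)=\int fb_z .$$

Then $\mathcal B$ is a constant multiple of a unitary map from $L^2(\mathbb R)$ onto the entire functions square integrable against $e^{-\sigma_1^2y^2}$. This is the theorem of Bargmann (1961), after rescaling and multiplication by $e^{-\sigma_1^2z^2/4}$.

Let $G$ be entire. Let $\chi$ be a 1-Lipschitz cutoff, equal to 1 for $d\le1$ and to 0 for $d\ge2$. Apply (a) with $\Psi=\sigma_1^2y^2-2Z$ and $g=G\bar\partial\chi$. The solution $v$ is holomorphic near each node, where (7) gives $e^{2Z}\ge\text{const}\cdot|z-\gamma_i|^{-2}$. Hence $v(\gamma_i)=0$, and the entire function $\chi G-v$ agrees with $G$ at the nodes.

Since $Z\ge0$ and $\{d\le2\}$ has area $O(m^2)$, (b) provides $f\in L^2(\mathbb R)$ with

$$\mathcal Bf(\gamma_i)=G(\gamma_i),\qquad\|f\|_2\le Km\,\sup_{d\le2}|G|e^{-\sigma_1^2y^2/2}\cdot\sup_{1\le d\le2}e^Z .\tag{9}$$

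Take $G(z)=e^{\kappa_1z^2/2}(D*\varphi)(z)$, so that $\|f\|_2\le KmN$. Taking the real part and projecting orthogonally, we may assume $f=\sum_ic_ib_{\gamma_i}$ with real $c_i$.

To bound $f$ pointwise, fix $\theta$ and $j\in\{0,1\}$, and derive (9) again for $G(z)=\partial_\theta^jb_z(\theta)$. This time use the function (8) with $r_i=2/\sigma_1$, for which $\Delta\Psi\ge\sigma_1^2$, and let $E$ be its support. Since $|G|e^{-\sigma_1^2y^2/2}\le K(1+|y|)$, we obtain $f_*$ with $\|f_*\|_2\le Km^{3/2}$ and

$$f^{(j)}(\theta)=\sum_ic_i\,\mathcal Bf_*(\gamma_i)=\int ff_* .$$

Thus $|f|+|f'|\le Km^3N$.

Set $D_1(\theta)=e^{-\theta^2/(2\tau_1^2)}f(\theta)$. Completing the square gives $(D_1*\varphi)(z)=e^{-\kappa_1z^2/2}\mathcal Bf(z)$, so the required equalities hold. The bound on $D_1'$ follows because C1 implies $(1+|\theta|)e^{-\theta^2/(2\tau_1^2)}\le Kp(\theta)$. ∎

## 5. Bounding the range from below

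The idea is to replace the base density near each endpoint of $C$ by equally spaced atoms, and then to restore the constraints by Lemma 2.

**PROPOSITION 1.** *Assume regime (A) or (B), and let $w>0$. Suppose that some weight has support at distance at least $c\sqrt m$ from $\{x+iy:|y|\ge w\sqrt m\}$. Then*

$$\liminf\sqrt m\,(\overline F_m-\lambda)\ge\pi\epsilon|\partial C|/w .$$

*Proof.* Let $\omega=w\sqrt m$ and $a=t/\tau^2$, so that $a=O(\omega)$. In both regimes $p(t+s)=c_me^{-as}p(s)$ for a constant $c_m>0$.

*The perturbation.* Fix a small $\eta>0$ and put

$$g_j(s)=(1-2\eta)\,p(s_j)\,e^{-(s-s_j)^2/(2v)},\qquad\psi_j(t+s)=c_me^{-as}g_j(s).$$

By C1, we can fix $v<\tau^2$ so small that

$$\sum_jg_j\le(1-\eta)p,\qquad|g_j'|\le Kp,\qquad\sum_{j\ne i}g_j(s_i)\le\eta\,p(s_i).$$

Let $s_j'$ be the point of $C$ at distance $\omega^{-2}$ from $s_j$. Let $\Lambda_j$ be the measure with mass $2\pi/\omega$ at each point of $s_j'+(2\pi/\omega)\mathbb Z$. The real periodic function

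$$T_j(s)=\sum_{n\ne0}\frac{e^{in\omega(s-s_j')}}{in\omega-a}$$

has mean zero and satisfies $T_j'-aT_j=\Lambda_j-1$. It is $O(1/\omega)$, since its coefficients differ from those of a sawtooth by $O(1/(n^2\omega))$. Define

$$D(t+s)=\sum_j\psi_j(t+s)\,T_j(s).$$

Its derivative is the signed measure

$$c_me^{-as}\sum_j\big\{g_j(\Lambda_j-1)+g_j'T_j\big\},\tag{10}$$

which is bounded below by the density $-(1-\eta+O(1/\omega))\,p(t+s)$.

*The correction.* We have

$$(\psi_j*\varphi)(u)\le K\exp\{-\kappa u^2/2-c(u-x)^2\}.$$

In regime (A) this holds because $v<\tau^2$ and $x$ is fixed. In regime (B), $(\psi_j*\varphi)(u)/f_0(u)$ is the integral of the fixed Gaussian function $g_j/p$ against $\mathcal N(\sigma^2(u-x),\sigma^2)$, which gives the same bound.

As a function of $\theta$, $\psi_j(\theta)\varphi(u-\theta)$ is Gaussian with a fixed variance. Integrating the Fourier series term by term therefore gives

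$$\Big|\int D(\theta)\varphi(u-\theta)e^{iy\theta}d\theta\Big|\le Ke^{-\kappa u^2/2}\sum_{n\ne0}e^{-c|z-x+in\omega|^2}.$$

Apply Lemma 2 with $E=\operatorname{supp}Z$. On $\{d\le2\}$ all the distances $|z-x+in\omega|$, $n\neq0$, are at least $c\sqrt m$, and $u^2\le2(u-x)^2+Km$. Choosing $\tau_1$ so that $\kappa_1-\kappa$ is small enough, we get $N\le Ke^{-cm}$.

Hence $\mu=\mu_0+(D-D_1)'$ is nonnegative for large $m$. It has mass one, because $D-D_1$ vanishes at $\pm\infty$. Also $M_\mu-M_0=(D-D_1)*\varphi$ vanishes at the nodes. Thus $\mu\in\Gamma_m$.

*The posterior.* By (10), up to a measure of exponentially small total variation,

$$P_\mu-P_{\mu_0}=\frac qp\sum_j\big\{g_j(\Lambda_j-1)+g_j'T_j\big\},$$

where $q/p$ is a fixed Gaussian function. The terms with $T_j$ integrate to $O(\omega^{-2})$ over any interval, because $T_j$ has a primitive of that size.

The measure $\Lambda_j-1$ is the derivative of a sawtooth with mean zero, which jumps from $-\pi/\omega$ to $\pi/\omega$ at each atom. Integrate by parts over $C$. By the choice of $s_i'$, the endpoint $s_i$ contributes at least $(1-3\eta)\pi q(s_i)/\omega-O(\omega^{-2})$, and the remaining integrals are $O(\omega^{-2})$. Therefore

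$$P_\mu(C)\ge\lambda+(1-3\eta)\frac{\pi|\partial C|}\omega-O(\omega^{-2}),\qquad P_\mu(\mathbb R)=1+O(\omega^{-2}).$$

Use (2) and let $\eta\to0$. ∎

*Proof of the lower bound in Theorem 1.* Let $w>h$ and $r>0$. Put

$$V_r=\log\frac1{|\cdot|}-k_r*\log\frac1{|\cdot|}.$$

This function is nonnegative, vanishes for $|\zeta|\ge r$, and has Laplacian $2\pi(k_r-\delta_0)$.

Let $Y\ge0$ be smooth, supported within distance $2r$ of $\Omega$, and such that $\Delta Y=-1$ within distance $r$ of $\Omega$. A cutoff times $K-|\zeta|^2/4$ will do. For $\delta>0$ define

$$Z(z)=m\,\big(W*k_r+\delta Y+V_r*\nu_m\big)\Big(\frac{z-x}{\sqrt m}\Big).$$

Apart from the masses $-2\pi\delta_{\gamma_i}$, its Laplacian is the value at $(z-x)/\sqrt m$ of

$$\sigma^2\mathbf 1_\Omega*k_r+\delta\Delta Y+2\pi(\nu_m-\nu)*k_r .$$

This is at most $\sigma^2-\delta+o(1)$ within distance $r$ of $\Omega$, and at most $\delta\|\Delta Y\|_\infty+o(1)$ elsewhere. So $Z$ is a weight when $\delta$ is small. By (6), its support satisfies the hypothesis of Proposition 1 when $r$ is small. Let $w\downarrow h$. ∎

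## 6. Bounding the range from above

Let $\overline\Gamma_m$ be the set of probability measures on $[-\infty,\infty]$ which satisfy the constraints, with $\Phi$ and $\varphi$ extended by continuity. It is weakly compact and contains $\Gamma_m$.

The general theory gives extremal priors with at most $m+1$ atoms. The next lemma, an argument of Markov–Krein type, halves this number. We use the following rule of signs (Karlin, 1968): the number of real zeros of a nonzero, everywhere convergent transform $\int k(y)e^{y\theta}dy$ is at most the number of sign changes of $k$.

**LEMMA 3.** *Let $g$ be an upper semicontinuous step function which is nowhere zero and has at most $J$ discontinuities. Then $\int g(\theta)\varphi(x-\theta)\,\mu(d\theta)$ has a discrete maximizer $\mu_*$ in $\overline\Gamma_m$ with $k\le(m+3J+2)/2$ finite atoms. These atoms divide the line into $k+1$ open gaps. All but at most $3J+3$ of the gaps contain a zero of*

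$$D(\theta)=\mu_*([-\infty,\theta])-\mu_0((-\infty,\theta]).$$

*Proof.* A maximizer exists by compactness. It can be taken finitely supported, because finitely many integrals can always be matched by such a measure (Richter, 1957).

Call a finite atom *free* if $g$ is continuous there, and suppose there are $k'\ge1$ free atoms. Vary their masses and positions. The Lagrange multiplier rule gives numbers $c_*,c_0,\dots,c_m$, not all zero, such that

$$U(\theta)=c_0+\sum_ic_i\Phi(\gamma_i-\theta)$$

agrees with $c_*g(\theta)\varphi(x-\theta)$ in value and derivative at every free atom. As $g$ is nowhere zero, $c_0,\dots,c_m$ are not all zero. So $U=S*\varphi$ for a nonzero step function $S$ with at most $m$ sign changes, and

$$\frac d{d\theta}\,\frac{U(\theta)}{\varphi(x-\theta)}=\int(y-x)\,S(y)\,e^{(x^2-y^2)/2}\,e^{(y-x)\theta}\,dy .$$

By the rule of signs this derivative has at most $m+1$ zeros. It vanishes at each free atom. By Rolle's theorem, it also vanishes between consecutive free atoms in the same interval of constancy of $g$. Hence $2k'-(J+1)\le m+1$. The bound on $k\le k'+J$ follows.

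Next, $D*\varphi$ vanishes at the $m$ nodes, so $D$ has at least $m$ sign changes. It is strictly decreasing on each gap, and at most $k$ of its sign changes occur at atoms. So at least $m-k$ gaps contain a zero, and at most $2k+1-m\le3J+3$ do not. ∎

Call a quantity *negligible* if it is $O(m^{-n})$ for every $n$.

**PROPOSITION 2.** *Assume C3 and $h>0$. Assume either regime (A), or regime (B) together with the condition that*

$$\sup_{\mu\in\overline\Gamma_m}|f_\mu(x)/f_0(x)-1|\quad\text{is negligible}.\tag{11}$$

*Then $\limsup\sqrt m\,(\overline F_m-\lambda)\le\pi\epsilon|\partial C|/h$.*

*Proof.* Let $\mu_*$ be given by Lemma 3, either for $g=\mathbf 1_{t+\overline C}-\lambda$ or for $g=-1$. Write $P=P_{\mu_*}$ and $P_0=P_{\mu_0}$. In both regimes $P(\mathbb R)$ is bounded.

Fix $0<w<h$. By (6), the segment $A=[-iw,iw]$ lies in $\Omega$. Let $c_A$ be its constant from Lemma 1.

*Step 1: few atoms are heavy.* The total prior mass is one, and

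$$\varphi(x-t-s)/f_0(x)\le e^{-s^2/4+Km}.$$

We can therefore fix $B$ such that, for each $n$ and all large $m$,

$$\int_{|s|>B\sqrt m}(1+|s|)^n\,|e^{zs}|\,P(ds)\le1\tag{12}$$

whenever $z\in\sqrt m\,\Omega$ or $z\in i\mathbb R$. Call an atom $s$ of $P$ *heavy* if $|s|\le B\sqrt m$ and

$$P(\{s\})>\exp\{-s^2/(2\sigma^2)+c_Am/2\}.$$

Suppose that $|s|\le B\sqrt m$, and that both gaps adjacent to $t+s$ have length at most $\eta\sqrt m$ and contain a zero of $D$. Then $\mu_*(\{t+s\})$ equals the $\mu_0$-mass between these two zeros. The likelihood varies between them by a factor at most $e^{K\eta m}$. So C1 gives

$$P(\{s\})\le\exp\{-s^2/(2\sigma^2)+K\eta m+o(m)\}.$$

For small fixed $\eta$, such an atom is not heavy.

At most $2B/\eta+2$ longer gaps meet $\{|s|\le B\sqrt m\}$, and at most $3J+3$ gaps contain no zero. Thus the number of heavy atoms is bounded independently of $m$. Since $P(\mathbb R)$ is bounded, they all satisfy $|s|\ge2\delta\sqrt m$ for some fixed $\delta>0$.

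*Step 2: removing the heavy atoms.* Put

$$Q(s)=\prod_{b\text{ heavy}}(1-s/b),\qquad G(z)=\int Q(s)e^{zs}\,(P-P_0)(ds).$$

The polynomial $Q$ has bounded degree and is bounded on $|s|\le B\sqrt m$. In that range the heavy atoms contribute nothing to $G$, and each of the other $O(m)$ atoms contributes at most $K\exp(\sigma^2u^2/2+c_Am/2)$. On $\sqrt m\,\Omega$, the contribution of $P_0$ is at most $\exp(\sigma^2u^2/2+o(m))$. Together with (12), this verifies the growth hypothesis of Lemma 1. Also, $G$ is bounded on the imaginary axis, uniformly in $m$.

The transform $\int e^{zs}d(P-P_0)$ equals $(f_{\mu_*}-f_0)(x+z)$ times a nonvanishing function. By Rolle's theorem, it has a zero between any two consecutive points $\gamma_i-x$. The function $G$ is obtained from it by applying a bounded number of operators

$$1-b^{-1}\partial_z=-b^{-1}e^{bz}\,\partial_z\,e^{-bz}.$$

Each of these leaves a zero between any two consecutive real zeros. So $G$ has a set of real zeros whose counting function differs by a bounded amount from that of the points $\gamma_i-x$. Lemma 1 gives

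$$|G(iy)|\le e^{-c_Am}\qquad(|y|\le w\sqrt m).\tag{13}$$

*Step 3: dividing by $Q$.* Let $0\le\chi\le1$ be smooth, equal to 1 on $[-\delta/2,\delta/2]$ and supported in $[-\delta,\delta]$. Each derivative of $v\mapsto\chi(v)/Q(\sqrt m\,v)$ is bounded uniformly in $m$. Hence

$$\frac{\chi(s/\sqrt m)}{Q(s)}=\int R(y')e^{iy's}dy',$$

where $\int|R|$ is bounded and $\int_{|y'|>1}|R|$ is negligible. Put $\omega=w\sqrt m-1$. By (13),

$$\int\chi(s/\sqrt m)\,e^{iys}\,(P-P_0)(ds)=\int R(y')\,G(iy+iy')\,dy'$$

is negligible, uniformly for $|y|\le\omega$.

The integral of $1-\chi(s/\sqrt m)$ against $P_0$ is negligible. So is its integral against $P$. In regime (A) this follows from the decay of the likelihood. In regime (B) it follows from (11) and the case $y=0$ above. We conclude that

$$\sup_{|y|\le\omega}\Big|\int e^{iys}\,d(P-P_0)\Big|\quad\text{and}\quad P(|s|>\delta\sqrt m)\quad\text{are negligible}.\tag{14}$$

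*Step 4: smoothing.* Beurling's function $\beta$ is entire of exponential type $2\pi$, satisfies $\beta\ge\operatorname{sgn}$ on $\mathbb R$, and has $\int(\beta-\operatorname{sgn})=1$ (see Vaaler, 1985). For a bounded interval $[a,b]$, Selberg's function

$$\tfrac12\,\beta\big(\omega(s-a)/2\pi\big)+\tfrac12\,\beta\big(\omega(b-s)/2\pi\big)$$

is an integrable majorant of $\mathbf 1_{[a,b]}$ whose Fourier transform vanishes outside $[-\omega,\omega]$.

Apply this to each component of $\overline C\cap[-\delta\sqrt m,\delta\sqrt m]$. The majorants have $L^1$ norm $O(\sqrt m)$, so by (14) their integrals against $P$ and $P_0$ differ negligibly. Since $q$ is bounded and uniformly continuous, each endpoint $a$ adds $(\pi/\omega)(q(a)+o(1))$ to the integral against $P_0$. Also $q(\pm\delta\sqrt m)\to0$. Thus

$$P(\overline C)\le\lambda+\frac{\pi|\partial C|+o(1)}\omega,\qquad P(\mathbb R)=1+o(1/\omega).$$

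The first choice of $g$ now bounds the numerator in (2) by $(\pi|\partial C|+o(1))/\omega$ on all of $\Gamma_m$. The second bounds the denominator below by $1-o(1)$. Let $w\uparrow h$. ∎

This completes the proof of Theorem 1.

*Proof of Theorem 2.* Let $r_0=\sqrt2/\sigma$. For $w>r>r_0$, the weight (8) with all $r_i=r$ satisfies the hypothesis of Proposition 1, whatever the design. This proves (4). If $\nu_m\to\delta_0$, Theorem 1 applies with $h=r_0$ and gives convergence to the bound.

Otherwise there are $0<\alpha<1$ and $b>0$ such that, along a subsequence, $\lceil\alpha m\rceil$ of the nodes satisfy $|\gamma_i-x|\ge b\sqrt m$. Give these nodes the radius $r_i=(r_0^2+b^2/2)^{1/2}$. Give the others a radius $r<r_0$, so close to $r_0$ that (8) still holds. Proposition 1 then applies for any $w<r_0$ with $w>r$ and $w^2>r_0^2-b^2/2$. So the inequality (4) is strict along that subsequence.

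Finally, the empirical distribution of the equiprobable nodes converges to the predictive law, so for that design $\nu_m\to\delta_0$. ∎

## 7. Large observations

We now prove Theorem 3. Here $\max_i|\gamma_i|=O(\sqrt{\log m})$, and

$$f_0(x)=\sqrt{\kappa/2\pi}\;e^{-\kappa x^2/2},\qquad\varrho=\frac{\sigma^2}{1+\kappa},\qquad\kappa\xi_*^2=\log\frac1\varrho .$$

**LEMMA 4.** *In regime (B), $\sup_{\mu\in\overline\Gamma_m}\|f_\mu-f_0\|_\infty\le\varrho^{\,m/2-o(m)}$.*

*Proof.* We use Gaussian quadrature, as is usual in approximating normal mixtures (Wu and Verdú, 2010; Ma *et al.*, 2024), but apply it to $e^{-\theta^2/2}\mu_0$. Put

$$L_\mu(z)=\int e^{z\theta-\theta^2/2}\mu(d\theta),$$

so that $f_\mu=\varphi L_\mu$ and $L_0(z)=\sqrt\kappa\,e^{\sigma^2z^2/2}$. Fix $0<\eta<1$ and let $n=\lfloor(1-\eta)m/2\rfloor$.

The function $G=L_\mu-L_0$ has $m-1$ zeros in $|z|\le m^{1/4}$, and $|G|\le2e^{m/2}$ on $|z|=\sqrt m$. Dividing out these zeros and using the maximum principle gives $|G|\le K^mm^{-(m-1)/4}$ on $|z|=m^{1/4}$. By Cauchy's estimate and $j!\le m^j$,

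$$\Big|\int\theta^je^{-\theta^2/2}\,d(\mu-\mu_0)\Big|=|G^{(j)}(0)|\le K^m\,m^{j/2}\,m^{-\eta m/4}\qquad(j<2n).\tag{15}$$

Let $L_*$ be the Laplace transform of the $n$-point Gauss rule for $e^{-\theta^2/2}\mu_0$. The points of this rule lie in $[-2\sqrt m,2\sqrt m]$. For real $a$, let $H_a$ be the polynomial of degree less than $2n$ which agrees with $e^{a\theta}$ in value and derivative at these points. The remainder formula gives $H_a(\theta)\le e^{a\theta}$ on $\mathbb R$, and hence

$$L_*(a)=\int H_a\,e^{-\theta^2/2}d\mu_0\le L_0(a).$$

Newton's form of the interpolant gives $|H_a|\le e^{5|a|\sqrt m}$ on $|\theta|=\sqrt m$. So its $j$th coefficient is at most $e^{5|a|\sqrt m}m^{-j/2}$ in modulus, and (15) yields

$$L_\mu(a)\ge\int H_a\,e^{-\theta^2/2}d\mu\ge L_*(a)-K^mm^{-\eta m/4}e^{5|a|\sqrt m}.$$

Since $\int f_\mu\le1$, it follows that

$$\|f_\mu-f_0\|_1\le2\int(f_0-f_\mu)^+\le2\int\varphi\,(L_0-L_*)+K^mm^{-\eta m/4}.\tag{16}$$

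Because $|L_*(z)|\le L_0(u)$, the function $(L_0-L_*)(z)\,e^{-\sigma^2z^2/4}$ is bounded by $2e^{\sigma^2|z|^2/4}$. It has a zero of order $2n$ at the origin. For $|a|\le2\sqrt n/\sigma$, the Schwarz lemma therefore gives

$$\varphi(a)(L_0-L_*)(a)\le2\,e^{\,n-(1+\kappa)a^2/4}\Big(\frac{\sigma^2a^2}{4n}\Big)^n\le2\varrho^n .$$

The integral of $f_0$ over the remaining values of $a$ is at most $e^{-2n/\tau^2}\le\varrho^n$. So (16) is $O(\sqrt m\,\varrho^n)$.

Finally, the Fourier transform of $f_\mu-f_0$ at $y$ is bounded both by this quantity and by $2e^{-y^2/2}$. Fourier inversion gives $\|f_\mu-f_0\|_\infty=O(m\varrho^n)$. Let $\eta\to0$. ∎

**LEMMA 5.** *In regime (B) with $\epsilon=1$, fix $\delta>0$ and put $\alpha_m=\varrho^{m/2}e^{-\delta m}$. For all large $m$ and every $\theta_*\in\mathbb R$, the class $\Gamma_m$ contains a prior consisting of an atom of mass $\alpha_m$ at $\theta_*$ and a density at most $2p$.*

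*Proof.* Let $D$ be the distribution function of the signed measure $\alpha_m(\delta_{\theta_*}-\mu_0)$, so that $|D|\le\alpha_m$. Apply Lemma 2 with the weight (8), where all $r_i=r>\sqrt2/\sigma$, and with

$$E=\{|z|\le b\sqrt m\},\qquad b^2=2/(1+\kappa).$$

The nodes are $o(\sqrt m)$, so uniformly in $\theta_*$,

$$N\le\alpha_m\exp\big\{m\big(\kappa_1b^2/2+V(b/r)+o(1)\big)\big\}.$$

As $r\downarrow\sqrt2/\sigma$ and $\tau_1\uparrow\tau$, the constant in the exponent tends to

$$\frac{1-\varrho}2+V(\sqrt\varrho)=\frac12\log\frac1\varrho .$$

We can thus fix $r$ and $\tau_1$ so that $N\le e^{-\delta m/2}$ for large $m$. The measure $(1-\alpha_m)\mu_0+\alpha_m\delta_{\theta_*}-D_1'\,d\theta$ has the required properties. ∎

*Proof of Theorem 3.* The upper bound in (i) is Lemma 4. The priors of Lemma 5 satisfy

$$f_\mu(\theta_*)-f_0(\theta_*)\ge\alpha_m\varphi(0)-f_0(\theta_*).$$

Letting $\theta_*\to\infty$ gives the lower bound, since $\delta$ is arbitrary.

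If $|\xi|<\xi_*$, Lemma 4 implies (11). Condition C3 holds with $\nu=\delta_{-\xi}$, so that $h=(2/\sigma^2-\xi^2)^{1/2}>0$. Proposition 2 gives the upper bound in (5). For the lower bound, let $w>h$ and apply Proposition 1 to the weight (8) with $r_i=r$, where $2/\sigma^2<r^2<\xi^2+w^2$. This proves (ii).

If $|\xi|>\xi_*$, take $\theta_*=x$ in Lemma 5, with $\delta$ so small that $f_0(x)/\alpha_m\to0$. The posterior mass of the atom then tends to one, also after mixing with $(1-\epsilon)\mu_0$. The atom is at distance $\kappa|x|\to\infty$ from $t$, so it eventually lies outside $t+C$. This proves (iii). ∎

## 8. Numerical examples

EXAMPLE 1. Let $\mu_0=\mathcal N(0,\tau^2)$, and let the event be the central 95% credible interval. Then $\sigma|\partial C|=2\varphi(1.96)$. For fixed $x$, the optimal range is asymptotic to $0.519\,\epsilon/\sqrt m$, whatever $\tau$ and $x$. With $\epsilon=1$, this expression reaches $0.01$ only at about $m=2700$.

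Table I of Betrò and Guglielmi (1996) concerns $m=3$, $\tau^2=2$ and $\epsilon=0.2$. For these values (5) gives the range $0.180/\sqrt{9-x^2}$, and the threshold is $\xi_*\sqrt m\approx2.50$.

TABLE I. *Computed and asymptotic ranges for $m=3$*

| $x$ | 0.5 | 1.0 | 1.5 | 2.0 | 2.5 | 3.0 | 3.5 | 4.0 |
|---|---|---|---|---|---|---|---|---|
| Betrò and Guglielmi | .056 | .055 | .071 | .106 | .167 | .229 | .343 | .507 |
| From (5) | .061 | .064 | .069 | .080 | – | – | – | – |

With three constraints the comparison is only indicative. In particular, the computed bounds are not yet symmetric about $0.95$. Still, the formula gives the size of the range for small $x$, and the loss of robustness for large $x$ comes mainly from the lower bound, as in Theorem 3(iii).

EXAMPLE 2. Suppose that the nodes are spread into the tails, with $\nu$ the semicircle law on $[-a,a]$. Its quadrature domain is classically an ellipse with foci $\pm a$. Setting the area equal to $2\pi/\sigma^2$ gives

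$$h^2=\tfrac12\Big(\sqrt{a^4+16/\sigma^4}-a^2\Big).$$

For a Student base prior ($\sigma=1$) and $a=2$, we get $h=0.910$, against the optimal $1.414$. By Theorem 1, this design asymptotically needs 2.41 times as many assessments as the equiprobable one to give the same range.

## 9. Conclusions

In the normal model, under C1 and C2, predictive quantiles can reduce the range of a posterior probability no faster than $m^{-1/2}$. Equiprobable quantiles attain the best constant. For a normal base prior they protect the inference against observations of order $\sqrt m$, far beyond the largest elicited quantile. Past the threshold, a single remote atom allowed by the constraints can take over the posterior.

The results concern exact assessments of the predictive distribution of the observation used in the inference, which may be a rescaled sample mean. The lower bounds remain valid when the assessments are relaxed to intervals, since the class only grows. We have not treated other sampling models, the critical case $|\xi|=\xi_*$, or error terms for finite $m$.
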